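# The price of sparse backward sampling: minimax optimal online additive smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backward sampling makes particle smoothers stable, but the transition density evaluations it requires often dominate their running time. We determine how much accuracy must be given up when these evaluations are rationed. Suppose that an algorithm may use, per time step, $N$ draws from the transition kernel and $B\le N$ evaluations of its density. For strongly mixing models and horizons $n\le N$, the minimax mean squared error of additive smoothing is of order
$$\frac nN\min\Big\{n,\ \log\Big(2+\frac N{B+1}\Big)\Big\}.$$
Thus, using $\Delta$ times fewer backward samples costs a factor $\log\Delta$, whereas it costs a factor $\Delta$ in the AdaSmooth algorithm. The rate is attained by a simple online smoother with $\mathcal O(N)$ memory, in which a small particle system with backward sampling corrects the bias of a large system without it. The lower bound holds for all adaptive algorithms, online or offline, with unlimited memory and arithmetic.

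## 1. INTRODUCTION

### 1.1 Background

Let $(\mathsf X_m,\mathcal X_m,\mu_m)_{m\ge0}$ be probability spaces and $\chi$ a distribution on $\mathsf X_0$. Let $\mathbf Q_m(x,dx')=q_m(x,x')\,\mu_{m+1}(dx')$ be Markov kernels and $g_m$ positive potentials, with $g_0\equiv1$. These define the Feynman–Kac distributions
$$\phi_{0:n}(dx_{0:n})\propto\chi(dx_0)\prod_{m=0}^{n-1}\mathbf Q_m(x_m,dx_{m+1})\,g_{m+1}(x_{m+1}).\tag{1}$$
In a hidden Markov model, $g_m$ is the likelihood of the $m$th observation and $\phi_{0:n}$ is the posterior of the states. *Additive smoothing* is the computation of $\phi_{0:n}h_n$, where
$$h_n(x_{0:n})=\sum_{k=0}^{n-1}\tilde h_k(x_k,x_{k+1}).\tag{2}$$
Score functions and the E-step of the EM algorithm have this form. An algorithm is *online* if it updates its estimate from one time to the next with work and memory bounded in $n$.

Particle smoothers use the dynamics in two ways: they simulate from $\mathbf Q_m$, and they evaluate $q_m$. Filtering requires only the first operation. The second is used to control the smoothing error over long horizons, and it can be much more expensive. This paper asks how many density evaluations that control requires.

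### 1.2 Previous work

The bootstrap filter starts from $N$ independent draws from $\chi$. Given particles $(\xi_m^i)_{i=1}^N$ with normalized weights $W_m^i\propto g_m(\xi_m^i)$, it draws, independently for each $i$, an index $I$ with law $W_m$ and then $\xi_{m+1}^i\sim\mathbf Q_m(\xi_m^I,\cdot)$. The simplest smoother takes the weighted mean of statistics updated by
$$\tau_{m+1}^i=\tau_m^I+\tilde h_m(\xi_m^I,\xi_{m+1}^i).\tag{3}$$
It evaluates no densities, but its asymptotic variance is of order $n^2/N$. Fixed-lag smoothing (Kitagawa and Sato, 2001; Olsson et al., 2008) and shrinkage of the statistics (Nemeth, Fearnhead and Mihaylova, 2016) reduce the variance. With fixed tuning parameters, both leave a bias that does not vanish as $N\to\infty$.

Backward methods achieve variance of order $n/N$ without such a bias. They use $N^2$ density evaluations per step (Del Moral, Doucet and Singh, 2010) or order $N$ evaluations (Douc et al., 2011; Olsson and Westerborn, 2017). Non-asymptotic bounds are given by Dubarry and Le Corff (2013) and Dau and Chopin (2023). The latter, building on Bunch and Godsill (2013), show that one Markov chain Monte Carlo move from the forward index $I$ is enough.

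We use a Rao–Blackwellized Barker move of this kind. Draw a second, independent index $J$ with law $W_m$, and set
$$\begin{aligned}\tau_{m+1}^i&=p\{\tau_m^I+\tilde h_m(\xi_m^I,\xi_{m+1}^i)\}+(1-p)\{\tau_m^J+\tilde h_m(\xi_m^J,\xi_{m+1}^i)\},\\ p&=\frac{q_m(\xi_m^I,\xi_{m+1}^i)}{q_m(\xi_m^I,\xi_{m+1}^i)+q_m(\xi_m^J,\xi_{m+1}^i)}.\end{aligned}\tag{4}$$

Our starting point is the proposal of Mastrototaro, Olsson and Alenlöv (2024) to use as few backward samples as possible. Their AdaSmooth algorithm applies (3) most of the time and samples backward occasionally. If it does so once every $\Delta$ resampling steps, their variance bound contains the factor $(3\Delta-1)/2$ (Theorem 3.3 and Proposition 3.4 there). Kitagawa (2026) compares fixed-lag and backward smoothers empirically at equal running time. We know of no earlier result on the best achievable trade-off.

### 1.3 Our contribution

We identify this trade-off up to constants. First, we construct an online smoother that uses order $N/\Delta$ density evaluations per step and loses only a factor $\log\Delta$ in mean squared error. Second, we prove that every algorithm must lose this factor on some strongly mixing model. In particular, a worst-case error of order $n/N$ over long horizons requires a number of density evaluations proportional to $N$.

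The algorithm is a two-level estimator in the sense of Giles (2008). Houssineau, Jasra and Singh (2019) earlier used the lag as a level, for smoothing a fixed state by transport maps. The decay of backward statistics on which our correction relies also underlies the adaptive-lag method of Alenlöv and Olsson (2019).

The lower bound builds on information inequalities for broadcasting on trees (Evans et al., 2000; Külske and Formentin, 2009). Here the algorithm grows the tree adaptively, and we handle this by a gradient estimate in the spirit of Bakry and Émery (1985). Our hard models record a sum of signs by small rotations, a device also used by Aaronson and Drucker (2011).

Section 2 describes the algorithm and Section 3 states the results. Section 4 gives a comparison with AdaSmooth, and Section 5 concludes. The two main proofs are in the Appendix.

## 2. A PILOT-CORRECTED SMOOTHER

Fix a block length $L$ and let $t(k)=\min\{(\lfloor k/L\rfloor+2)L,\,n\}$. We split the target as
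$$\phi_{0:n}h_n=\sum_{k<n}\phi_{0:t(k)}\tilde h_k+\sum_{k<n}\big(\phi_{0:n}\tilde h_k-\phi_{0:t(k)}\tilde h_k\big).\tag{5}$$
A *main* system of $N$ particles estimates the first sum using (3). An independent *pilot* system of $M$ particles estimates the second sum using (4).

Both terms of each difference in (5) are computed from the same pilot particles. We will show that their Monte Carlo errors cancel up to a factor exponentially small in $L$. This is why $M$ can be much smaller than $N$.

No paths need to be stored. Each particle carries a statistic $a$ for the current block and a statistic $b$ for the preceding one. Pilot particles, marked by a check, carry a third statistic $\check c$ for all older blocks. There is also a scalar $S$. All of these start at zero, and $\langle\cdot\rangle$ denotes the current weighted mean in the relevant system.

**Algorithm 1** (update from time $m$ to $m+1$).

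1. Propagate the main particles. Update $a$ by (3), and update $b$ by (3) with $\tilde h_m$ replaced by $0$.
2. Propagate the pilot particles. Update $\check a$ by (4). Update $\check b$ and $\check c$ by (4), with the same indices and with $\tilde h_m$ replaced by $0$.
3. If $L$ divides $m+1$:
   - set $S\leftarrow S+\langle b\rangle$ and $\check c^{\,i}\leftarrow\check c^{\,i}+\check b^i-\langle\check b\rangle$ for all $i$;
   - then set $(a,b)\leftarrow(0,a)$ and $(\check a,\check b)\leftarrow(0,\check a)$.
4. Return $\hat H_{m+1}=S+\langle a+b\rangle+\langle\check c\rangle$.

An update uses $N+M$ simulations and exactly $2M$ density evaluations. Its work and memory are $\mathcal O(N+M)$, whatever the value of $L$.

## 3. THEORETICAL RESULTS

### 3.1 Error of the pilot-corrected smoother

Fix $\kappa>1$. We use the following form of the strong mixing assumption.

**Assumption 1.** For all $m$, we have $\kappa^{-1}\le q_m\le\kappa$, $\ \kappa^{-1}\le g_m\le\kappa$ and $|\tilde h_m|\le1$.

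Throughout, $c$ and $C$ are positive constants that depend only on $\kappa$ and may change from line to line.

**Theorem 3.1** (error bound). *There exist $\lambda\in(0,1)$, $M_0$ and $C$, depending only on $\kappa$, such that under Assumption 1, for all $n\ge1$, $1\le L\le N$ and $M\ge M_0$,*
$$\mathbb E(\hat H_n-\phi_{0:n}h_n)^2\le C(L\wedge n)\Big(\frac nN+\frac{n^2}{N^2}\Big)+C\lambda^{2L}\Big(\frac nM+\frac{n^2}{M^2}\Big).$$
*If the pilot is omitted, the bound holds with the second term replaced by $C\lambda^{2L}n^2$.*

Unlike a fixed-lag smoother, Algorithm 1 is therefore consistent for every $L$ as $N,M\to\infty$. If $M=N/\Delta$ with $\Delta\ge1$, the first term dominates once $\lambda^L\le1/\Delta$. Taking the smallest such $L\ge1$ gives
$$\mathbb E(\hat H_n-\phi_{0:n}h_n)^2\le C(1+\log\Delta)\Big(\frac nN+\frac{n^2}{N^2}\Big).$$

### 3.2 Optimality among all algorithms

We now give an algorithm full knowledge of $n$, the spaces, $(\mu_m)$, $\chi$, $(g_m)$ and $(\tilde h_m)$. It learns about $(q_m)$ through two oracles:

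- $\mathsf{Sim}(m,x)$ returns an independent draw from $\mathbf Q_m(x,\cdot)$;
- $\mathsf{Den}(m,x,x')$ returns $q_m(x,x')$.

Calls may be randomized and adaptive. They may come in any order and at any points, including points never simulated. All other computation is free.

An algorithm has *budget* $(N,B)$ if, on every problem satisfying Assumption 1, its expected numbers of calls to $\mathsf{Sim}$ and $\mathsf{Den}$ are at most $nN$ and $nB$. This covers random running times, as in rejection sampling, and data-driven backward schedules. Let $\mathcal R_\kappa(n,N,B)$ be the infimum, over such algorithms, of the worst-case mean squared error for $\phi_{0:n}h_n$ under Assumption 1.

**Theorem 3.2** (lower bound). *For every $\kappa>1$ there is $c>0$ such that, for all $n\ge2$, $N\ge1$ and $0\le B\le N$,*
$$\mathcal R_\kappa(n,N,B)\ge c\,\frac nN\min\Big\{n,\ \log\Big(2+\frac N{B+1}\Big)\Big\}.$$

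In the hard models, each time block begins with an unknown bias in a hidden attribute of the state. Density evaluations can expose the attribute, but only for a few initial states at a time. Simulations reveal it only after a delay, by which time the signal has decayed exponentially. The two sources of information balance at a delay of order $\log(N/B)$, and the terms of the functional accumulated during this delay produce the extra error.

Together, the two theorems give our main result.

**Theorem 3.3** (minimax rate). *For $2\le n\le N$ and $0\le B\le N$,*
$$\mathcal R_\kappa(n,N,B)\asymp\frac nN\min\Big\{n,\ \log\Big(2+\frac N{B+1}\Big)\Big\},$$
*with constants depending only on $\kappa$. The rate is attained online with $\mathcal O(N)$ memory.*

*Proof.* Only the upper bound remains. Use $N'=\lfloor N/2\rfloor$ main particles and let $M=\lfloor B/2\rfloor$. If $M\ge M_0$, take the least $L\ge1$ with $\lambda^L\le M/N$. Otherwise omit the pilot and take the least $L\ge1$ with $\lambda^L\le1/N$. In both cases the budget is respected and $L\le C\log(2+N/(B+1))$.

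If $L\le N'$, Theorem 3.1 gives the claim, since $n\le N$. If $L>N'$, then $N$ and $n$ are bounded in terms of $\kappa$, and the estimate $0$ suffices. ∎

The theorem also determines how to divide a single budget between the two operations.

**Corollary 3.4.** *Let a simulation cost $1$ and a density evaluation cost $D$, and allow an expected total cost $nW$. If $1\le D\le W$ and $2\le n\le W/2$, the minimax mean squared error is of order*
$$\frac nW\min\{n,\ \log(2+D)\}.$$

*Proof.* Every admissible algorithm has budget $(W,W/D)$, and every algorithm with budget $(W/2,W/(2D))$ is admissible. Apply Theorem 3.3 to both budgets. ∎

## 4. COMPARISON WITH ADASMOOTH

The factor $\Delta$ for AdaSmooth belongs to the algorithm itself and cannot be removed by a better analysis. We check this on a trivial model. Let $\mathsf X_m=\{-1,1\}$ with the uniform measure, $q_m\equiv g_m\equiv1$ and $\tilde h_m(x,x')=x'$. The backward update of AdaSmooth is then (4) with $p=1/2$.

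**Proposition 4.1.** *In this model, run AdaSmooth with $N\ge2$ particles, resampling at every step and backward sampling at every $\Delta$th step, where $\Delta\le n\wedge N$. Its mean squared error is at least $n\Delta/(32N)$.*

*Proof.* The target is zero and the estimates form a martingale starting at zero. Let $v_m$ be the empirical variance of $(\tau_m^i)_i$. The increment from $m$ to $m+1$ has conditional variance $(1+v_m)/N$ at a forward step and $(1+v_m/2)/N$ at a backward step.

At a forward step, $\mathbb Ev_{m+1}=(1-1/N)(1+\mathbb Ev_m)$. Since $(1-1/N)^N\ge1/4$, it follows that $\mathbb Ev_m\ge(m\bmod\Delta)/4$. The average of $m\bmod\Delta$ over $m<n$ is at least $(\Delta-1)/4$. Summing the variances of the increments proves the claim. ∎

With the prices of Corollary 3.4, this version of AdaSmooth costs $W\ge N(1+D/(2\Delta))$ per step. Its mean squared error is then at least $nD/(64W)$ for every $\Delta\le n\wedge N$. Algorithm 1 replaces the factor $D$ by $\log(2+D)$, uniformly over Assumption 1.

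## 5. CONCLUSIONS

Under strong mixing, the price of reducing the number of backward samples by a factor $\Delta$ is of order $\log\Delta$. It is achieved by giving all the backward samples to a small particle system that corrects a large one.

The bounds match for $n\le N$. For longer horizons, our upper bound contains the usual $n^2/N^2$ term of self-normalized particle estimators, which we do not claim to be necessary. We have not optimized the constants or tested the algorithm numerically, and our choice of $L$ depends on $\kappa$. The lower bound is a worst-case statement about the two oracles. It does not exclude gains from smoothness, or from access to the simulator's random numbers as in the coupling smoother of Dau and Chopin (2023).

# APPENDIX

## A. Introduction to the Appendix

This section collects two elementary tools. Section B proves Theorem 3.1. Section C proves Theorem 3.2; it is independent of Sections A and B and has its own notation. We write $\|\cdot\|$ for the $L^2$ norm, $\operatorname{osc}f=\sup f-\inf f$ and $\varrho=1-\kappa^{-2}$.

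### A.1 Forgetting

For a horizon $t$, put $\beta_t^t=1$, and for $m<t$ define
$$\beta_m^t=\mathbf Q_m(g_{m+1}\beta_{m+1}^t),\qquad \mathbf F_m^t(x,dx')=\frac{\mathbf Q_m(x,dx')\,g_{m+1}(x')\beta_{m+1}^t(x')}{\beta_m^t(x)}.$$
Under $\phi_{0:t}$ the coordinates form a Markov chain with kernels $\mathbf F_m^t$. For $m\le k<t$, let $e_{k,m}^t(x)$ be the expectation of $\tilde h_k(X_k,X_{k+1})$ for this chain started from $X_m=x$.

**Lemma A.1.** *Let $m\le t\le n$. In the statements involving $k$, let $m\le k<t$.*

1. *We have $\sup\beta_m^t\le\kappa^2\inf\beta_m^t$ and $\operatorname{osc}e_{k,m}^t\le2\varrho^{k-m}$.*
2. *The ratio $\beta_m^n/\beta_m^t$ is proportional to a function $w_m\ge1$ with $\operatorname{osc}w_m\le\kappa^2\varrho^{t-m}$.*
3. *Both $|e_{k,m}^n-e_{k,m}^t|$ and $|\phi_{0:n}\tilde h_k-\phi_{0:t}\tilde h_k|$ are at most $\kappa^2\varrho^{t-k-1}$.*

*Proof.* The bounds on $q_m$ give the first inequality. They also show that $\mathbf F_m^t(x,\cdot)$ dominates $\kappa^{-2}$ times a probability measure not depending on $x$. Hence $\mathbf F_m^t$ contracts oscillations by $\varrho$, which proves part 1.

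For part 2, take $w_t=\beta_t^n/\inf\beta_t^n$ and $w_m=\mathbf F_m^tw_{m+1}$.

For part 3, consider the coordinates up to time $k+1$, with or without conditioning on $X_m=x$. The horizon-$n$ law has density proportional to $w_{k+1}(x_{k+1})$ with respect to the horizon-$t$ law. This density differs from $1$ by at most $\operatorname{osc}w_{k+1}$. ∎

### A.2 Self-normalized averages

Let $(U^i,T^i)_{i=1}^P$ be bounded and i.i.d., with $\mathbb EU=1$ and $\kappa^{-4}\le U\le\kappa^4$. Define
$$z=\mathbb E[UT],\qquad d^2=\mathbb E[U(T-z)^2],\qquad Z=\frac{\sum_iU^iT^i}{\sum_iU^i},\qquad v=\frac{\sum_iU^i(T^i-Z)^2}{\sum_iU^i}.$$
Write $Z-z=D+R$, where $D=P^{-1}\sum_iU^i(T^i-z)$ has mean zero.

**Lemma A.2.**

1. *We have $\sqrt P\|D\|+P\|R\|\le Cd$.*
2. *We have $\mathbb Ev\le(1+C/P)d^2$.*
3. *Let $(\tilde U^i,\tilde T^i)$ be a second such family, with the quadruples i.i.d. If $|T|,|\tilde T|\le1$ and $|U-\tilde U|,|T-\tilde T|\le\varepsilon$, then $\sqrt P\|D-\tilde D\|+P\|R-\tilde R\|\le C\varepsilon$.*

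*Proof.* For averages $\bar A,\bar V$ of i.i.d. centered pairs $(A^i,V^i)$, expansion gives
$$\mathbb E[\bar A^2\bar V^2]\le3P^{-2}\,\mathbb E[A^2]\sup|V|^2.\tag{A.1}$$
With $V=U-1$, we have $R=-D\bar V/(1+\bar V)$ and $1+\bar V\ge\kappa^{-4}$. This proves part 1.

For part 3, put $V'=\tilde U-1$ and note that
$$R-\tilde R=-\frac{(D-\tilde D)\bar V}{1+\bar V}-\frac{\tilde D(\bar V-\bar V')}{(1+\bar V)(1+\bar V')}.$$
Both $D-\tilde D$ and $\bar V-\bar V'$ are averages of centered variables bounded by $C\varepsilon$. Apply (A.1) to each term.

Part 2 is trivial for $P=1$. Otherwise let $U'$ be the average of $U^2,\dots,U^P$. Replacing $Z$ by $z$ can only increase $v$, so
$$\mathbb Ev\le\mathbb E\frac{U^1(T^1-z)^2}{\bar U}\le\frac P{P-1}\,d^2\,\mathbb E\frac1{U'}.$$
The identity $1/u=2-u+(u-1)^2/u$ gives $\mathbb E[1/U']\le1+C/P$. ∎

## B. Proof of Theorem 3.1

### B.1 A common error decomposition

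We use a telescoping argument of the type in Del Moral (2004). Consider either system and let $P$ be its size. Let $\mathcal F_m$ be its history up to time $m$, with $\mathcal F_{-1}$ trivial.

For $m>k$, let $\tau_{k,m}^i\in[-1,1]$ be the statistic produced by the system's updating rule when every term except $\tilde h_k$ is set to zero. For $k<t$ and $0\le m\le t$, put
$$U_m^{t,i}=\frac{(g_m\beta_m^t)(\xi_m^i)}{\mathbb E[(g_m\beta_m^t)(\xi_m^1)\mid\mathcal F_{m-1}]},\qquad T_{k,m}^{t,i}=\begin{cases}e_{k,m}^t(\xi_m^i),&m\le k,\\ \tau_{k,m}^i,&m>k,\end{cases}$$
and
$$\pi_m^{t,i}=\frac{U_m^{t,i}}{\sum_jU_m^{t,j}},\qquad Z_{k,m}^t=\sum_i\pi_m^{t,i}T_{k,m}^{t,i},\qquad Z_{k,-1}^t=\phi_{0:t}\tilde h_k.$$
Then $\kappa^{-4}\le U_m^{t,i}\le\kappa^4$, and $Z_{k,t}^t$ is the system's estimate of $\phi_{0:t}\tilde h_k$. The updating rules are linear and preserve constants, so
$$\hat H_n=\sum_{k<n}Z_{k,t(k)}^{t(k)}+\sum_{k<n}\big(\check Z_{k,n}^n-\check Z_{k,t(k)}^{t(k)}\big),\tag{B.1}$$
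where checks mark the pilot.

**Lemma B.1.** *Let $1\le m\le t$, and let $I,J,p$ be the variables used to update the first particle from time $m-1$ to $m$. For bounded $f$,*
$$\mathbb E[U_m^{t,1}f(I,\xi_m^1)\mid\mathcal F_{m-1}]=\sum_i\pi_{m-1}^{t,i}\int\mathbf F_{m-1}^t(\xi_{m-1}^i,dx)\,f(i,x).$$
*The same holds with $f(I,\xi_m^1)$ replaced on the left by $pf(I,\xi_m^1)+(1-p)f(J,\xi_m^1)$.*

*Proof.* The first identity follows from the definitions. For the second, write $q^i=q_{m-1}(\xi_{m-1}^i,x)$ and $W=W_{m-1}$. Symmetrizing in $i,j$ gives
$$\sum_{i,j}W^iW^jq^i\,\frac{q^if(i,x)+q^jf(j,x)}{q^i+q^j}=\sum_iW^iq^if(i,x).$$
Multiply by $(g_m\beta_m^t)(x)$ and integrate. ∎

Consequently $\mathbb E[U_m^{t,1}T_{k,m}^{t,1}\mid\mathcal F_{m-1}]=Z_{k,m-1}^t$ in both systems. This also holds at $m=0$, by definition. Applying Section A.2 conditionally on $\mathcal F_{m-1}$, we obtain
$$Z_{k,t}^t-\phi_{0:t}\tilde h_k=\sum_{m=0}^t(D_{k,m}^t+R_{k,m}^t),\tag{B.2}$$
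where $(D_{k,m}^t)_m$ are martingale differences. We set both summands to zero for $m>t$.

If $(D_m)$ are martingale differences and $\sqrt P\|D_m\|+P\|R_m\|\le b$ for all $m$, then orthogonality and Minkowski's inequality give
$$\Big\|\sum_{m=0}^n(D_m+R_m)\Big\|^2\le8b^2\Big(\frac nP+\frac{n^2}{P^2}\Big).\tag{B.3}$$

### B.2 The main system

Fix a block $\mathsf K_j=\{k<n:\lfloor k/L\rfloor=j\}$, on which $t(k)=t$ is constant. Let
$$T_m^i=\sum_{k\in\mathsf K_j}T_{k,m}^{t,i},\qquad E_m=\sum_{k\in\mathsf K_j,\,k\ge m}e_{k,m}^t.$$
Let $d_{j,m}$ and $v_{j,m}$ be the quantities of Section A.2 for $(U_m^{t,i},T_m^i)$, conditionally on $\mathcal F_{m-1}$.

For $m\le jL$, we have $T_m^i=E_m(\xi_m^i)$. Lemma A.1 then gives $d_{j,m}\le C\varrho^{jL-m}$ and $v_{j,jL}\le C$.

For $jL<m\le t$, rule (3) gives
$$T_m^1-T_{m-1}^I=\mathbf 1_{\{m-1\in\mathsf K_j\}}\tilde h_{m-1}(\xi_{m-1}^I,\xi_m^1)+E_m(\xi_m^1)-E_{m-1}(\xi_{m-1}^I).$$
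As a function of $\xi_m^1$, the right side has mean zero under $\mathbf F_{m-1}^t(\xi_{m-1}^I,\cdot)$ and oscillation at most $C$. Lemmas B.1 and A.2 yield
$$d_{j,m}^2\le v_{j,m-1}+C,\qquad \mathbb Ev_{j,m}\le(1+C/N)(\mathbb Ev_{j,m-1}+C).$$
There are at most $2L\wedge n$ such steps, and $L\le N$. Hence $\mathbb Ed_{j,m}^2\le C(L\wedge n)$ in this range.

At a given time $m$, at most two blocks satisfy $jL<m\le(j+2)L$. Earlier blocks contribute nothing to (B.2), and later blocks contribute a geometric series. Since $D$ and $R$ are linear in $T$, Lemma A.2 lets us use (B.3) with $b=C\sqrt{L\wedge n}$. Thus
$$\Big\|\sum_{k<n}\big(Z_{k,t(k)}^{t(k)}-\phi_{0:t(k)}\tilde h_k\big)\Big\|^2\le C(L\wedge n)\Big(\frac nN+\frac{n^2}{N^2}\Big).\tag{B.4}$$

### B.3 The pilot system

We omit the checks in this subsection.

**Lemma B.2.** *There exist $M_0$ and $r\in[\varrho,1)$, depending only on $\kappa$, such that for $M\ge M_0$,*
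$$\sqrt M\|D_{k,m}^t\|+M\|R_{k,m}^t\|\le Cr^{|m-k|}.$$

*Proof.* Let $d_m,v_m$ be the conditional quantities of Section A.2 for $(U_m^{t,i},T_{k,m}^{t,i})$. For $m\le k$, Lemma A.1 gives $d_m\le2\varrho^{k-m}$. Also $d_{k+1},v_{k+1}\le1$.

For $m\ge k+2$, put $x^i=\tau_{k,m-1}^i-Z_{k,m-1}^t$. We have
$$\{px^I+(1-p)x^J\}^2=p(x^I)^2+(1-p)(x^J)^2-p(1-p)(x^I-x^J)^2.$$
Multiply by $U_m^{t,1}$ and take conditional expectations. By Lemma B.1, the first two terms on the right contribute $v_{m-1}$.

For the last term, use $U_m^{t,1}\ge\kappa^{-4}$ and $p(1-p)\ge1/(4\kappa^2)$. Since $\pi_{m-1}^{t,i}\le\kappa^2W_{m-1}^i$, we also have
$$\mathbb E[(x^I-x^J)^2\mid\mathcal F_{m-1}]=2\operatorname{Var}_{W_{m-1}}(x)\ge2\kappa^{-2}v_{m-1}.$$
Therefore $d_m^2\le(1-\eta)v_{m-1}$, with $\eta=\kappa^{-8}/2$.

For $M$ large enough, Lemma A.2(2) gives $\mathbb Ev_m\le(1-\eta/2)\mathbb Ev_{m-1}$. Take $r=\max\{\varrho,\sqrt{1-\eta/2}\}$ and apply Lemma A.2(1). ∎

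We next show that the errors for the horizons $n$ and $t=t(k)$ nearly cancel. They cancel exactly if $t=n$, so assume $t<n$. Then $t\ge k+1+L$. Put
$$b_{k,m}=\sqrt M\|D_{k,m}^n-D_{k,m}^t\|+M\|R_{k,m}^n-R_{k,m}^t\|.$$
Lemma B.2 gives $b_{k,m}\le Cr^{|m-k|}$ for all $m$.

For $m\le t$, Lemma A.1 gives
$$|U_m^{n,i}-U_m^{t,i}|\le C\varrho^{t-m},\qquad |T_{k,m}^{n,i}-T_{k,m}^{t,i}|\le C\varrho^{t-k-1}.$$
Lemma A.2(3) then yields the second bound $b_{k,m}\le Cr^{L-|m-k|}$.

Now $\max\{u,L-u\}\ge(u+L)/3$ for every $u$, and $|m-k|\ge L$ when $m>t$. So in all cases
$$b_{k,m}\le Cr^{(|m-k|+L)/3}.$$
With $\lambda=r^{1/3}$, this gives $\sum_kb_{k,m}\le C\lambda^L$. By (B.2) and (B.3), the second sum in (B.1) estimates the second sum in (5) with mean squared error at most $C\lambda^{2L}(n/M+n^2/M^2)$.

Together with (B.4), this proves the first claim of Theorem 3.1. For the second claim, Lemma A.1(3) bounds the second sum in (5) by $Cn\varrho^L\le Cn\lambda^L$ in absolute value. ∎

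## C. Proof of Theorem 3.2

Fix $\rho\in(0,1/4]$, depending only on $\kappa$, such that $(1-2\rho)^{-3}\le\kappa$. Let $\Omega=\{-1,1\}^2$. Write $z^{(i)}$ for $z\in\Omega$ with its $i$th coordinate reversed, and $\odot$ for the coordinatewise product. Let $R_\alpha$ be the rotation of the plane by the angle $\alpha$. Define a Markov kernel on $\Omega$ by
$$\mathbf K_\alpha(z,z')=\frac14\prod_{i=1}^2\{1+\rho(R_\alpha z)_iz_i'\}.$$
Under this kernel the coordinates of $z'$ are independent, and $z'$ has mean $\rho R_\alpha z$.

### C.1 A contraction inequality

For a positive function $f$ on $\Omega$, define
$$Gf(z)=\sum_{i=1}^2\psi\big(f(z),f(z^{(i)})\big),\qquad\psi(a,b)=a\log\frac ab-a+b.$$
The operator $G$ is positively homogeneous. If $f$ has average $1$, we write
$$f(z)=1+m_1z_1+m_2z_2+bz_1z_2\tag{C.1}$$
and use this formula to extend $f$ to $[-1,1]^2$. Then $f\le4$ and $|m_1|,|m_2|,|b|\le1$. Since $\psi(x,y)\ge(x-y)^2/8$ on $(0,4]^2$,
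$$\frac14\sum_zGf(z)\ge\frac{|m|^2+b^2}2.\tag{C.2}$$

**Lemma C.1.** *There exist $\alpha_0\in(0,1]$ and $C_0$, depending only on $\rho$, such that for all positive $f$ and $|\alpha|\le\alpha_0$,*
$$G(\mathbf K_\alpha f)\le\rho^2(1+C_0\alpha^2)\,\mathbf K_\alpha(Gf)\quad\text{on }\Omega.$$

We will iterate this inequality $2L$ times with $\alpha$ of order $L^{-1/2}$. We therefore need the exact factor $\rho^2$, and no term linear in $\alpha$.

*Proof.* Reversing a coordinate commutes with $G$ and changes $\alpha$ to $-\alpha$. It thus suffices to work at $z=(1,1)$, with $f$ as in (C.1). Put
$$A(\alpha)=G(\mathbf K_\alpha f)(1,1),\qquad B(\alpha)=\mathbf K_\alpha(Gf)(1,1),\qquad F(\alpha)=\rho^2B(\alpha)-A(\alpha).$$
Note that $\mathbf K_\alpha f(z)=f(\rho R_\alpha z)$.

*Step 1: the case $\alpha=0$.* We show that
$$F(0)\ge c(|m|^2+|b|)^2.\tag{C.3}$$
Let $w_\pm=(1\pm\rho)/2$, and consider the terms with $i=1$. For $z_1=\pm1$, the chain rule for relative entropy gives
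$$\sum_\pm w_\pm\psi\big(f(z_1,\pm1),f(-z_1,\pm1)\big)=\psi\big(f(z_1,\rho),f(-z_1,\rho)\big)+f(z_1,\rho)\,\mathrm{KL}(P\,\|\,P').$$
Here $P$ and $P'$ are the probability vectors with $P_\pm\propto w_\pm f(z_1,\pm1)$ and $P'_\pm\propto w_\pm f(-z_1,\pm1)$. Direct calculation yields
$$|P_+-P'_+|=\frac{(1-\rho^2)\,|b-m_1m_2|}{f(z_1,\rho)f(-z_1,\rho)}.$$
By Pinsker's inequality and $f\le4$, the last term in the chain rule is at least $c(b-m_1m_2)^2$.

Next write $f(z_1,\rho)=(1+\rho m_2)(1+xz_1)$, where $x=(m_1+\rho b)/(1+\rho m_2)\in(-1,1)$. Set
$$\Psi(x)=\psi(1+x,1-x)=2\Big(x^2+\frac{x^3}3+\frac{x^4}3+\frac{x^5}5+\frac{x^6}5+\cdots\Big).$$
In the following difference the terms of orders two and three cancel:
$$\rho^2\{w_+\Psi(x)+w_-\Psi(-x)\}-\Psi(\rho x)=2\rho^2\sum_{k\ge4\text{ even}}(1-\rho^{k-2})\,x^k\Big(\frac1{k-1}+\frac{\rho x}{k+1}\Big)\ge cx^4.$$
The term with $i=1$ in $A(0)$ equals $(1+\rho m_2)\Psi(\rho x)$. Treating $i=2$ in the same way, we get
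$$F(0)\ge c\{(b-m_1m_2)^2+(m_1+\rho b)^4+(m_2+\rho b)^4\}.$$
Now $m_1(1+\rho m_2)=(m_1+\rho b)-\rho(b-m_1m_2)$, and likewise for $m_2$. Hence $|m|^4\le CF(0)$. Finally, $b^2\le2(b-m_1m_2)^2+|m|^4$, which proves (C.3).

*Step 2: $|m_1|+|m_2|+|b|\ge1/2$.* Here $F(0)\ge c$. The entries of $\mathbf K_\alpha$ are Lipschitz in $\alpha$ and bounded below, and $c\le\mathbf K_\alpha f\le4$. Therefore
$$A(0)\le C,\qquad A(\alpha)\le A(0)+C|\alpha|,\qquad B(\alpha)\ge(1-C|\alpha|)B(0).$$
So $F(\alpha)\ge0$ for $|\alpha|\le\alpha_0$, if $\alpha_0$ is small enough.

*Step 3: $|m_1|+|m_2|+|b|\le1/2$.* Here $f\ge1/2$, so $F$ is smooth in $(\alpha,m,b)$ on a neighborhood of this compact region, with $|\alpha|\le1$. For every $\alpha$, the Taylor expansions of $A$ and $B$ at $(m,b)=0$ begin with quadratic terms. When $b=0$, these terms are $2\rho^2|R_\alpha^{\mathsf T}m|^2$ and $2|m|^2$, respectively.

The quadratic part of $F$ therefore vanishes on $\{b=0\}$ for every $\alpha$, and so does that of $\partial_\alpha F$. With $\xi=(|m|^2+b^2)^{1/2}$, Taylor's theorem gives
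$$|\partial_\alpha F|\le C(|b|\xi+\xi^3)\le C\xi(|m|^2+|b|).$$
Combining this with (C.3) and (C.2), we obtain
$$F(\alpha)\ge c(|m|^2+|b|)^2-C|\alpha|\xi(|m|^2+|b|)\ge-C\alpha^2\xi^2\ge-C\alpha^2B(\alpha).$$
This proves the lemma. ∎

### C.2 Adaptive exploration of a tree

Fix an integer $L\ge1$, put $\alpha=\alpha_0/\sqrt L$, and define
$$(\alpha_l,\gamma_l)=\begin{cases}(\alpha,\,0),&0\le l<L,\\(0,\,\rho^{2L-l}),&L\le l<2L.\end{cases}$$

Consider the following game. It starts with a root at level $0$, which has a hidden value $\zeta\in\Omega$ with some prior law. In each round, a player chooses an existing node $v$ at a level $l<2L$, a vector $e\in\Omega$ and a sign $s$. A child $w$ is created at level $l+1$, with hidden value
$$\zeta_w\sim\mathbf K_w(\zeta_v,\cdot),\qquad\text{where }\mathbf K_w(z,\cdot)=\mathbf K_{s\alpha_l}(e\odot z,\cdot).$$
The player sees only a *reading* $y_w\in\{-1,1\}$. Given $\zeta_v$, it is drawn independently with mean $\gamma_le_2\zeta_{v,2}$. All choices, including when to stop, are functions of the past readings. The number of rounds is bounded.

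Put $\varphi_w(z)=1+\gamma_ly_we_2z_2$. When the game ends, define recursively
$$f_v=\prod_{w\text{ child of }v}\varphi_w\cdot\mathbf K_wf_w,$$
with empty products equal to $1$. Up to a constant, $f_v(z)$ is the likelihood of the readings below $v$ when $\zeta_v=z$. Let $f$ be this function at the root.

**Lemma C.2.** *Given the readings, the law of $\zeta$ is proportional to its prior times $f$. Moreover,*
$$\mathbb E\frac{Gf(\zeta)}{f(\zeta)}\le C\rho^{4L}\,\mathbb E[\text{number of rounds}].$$

*Proof.* The tree and the player's choices are functions of the readings. The joint probability of the readings and hidden values is therefore the root prior times
$$\prod_w\tfrac12\varphi_w(\zeta_v)\,\mathbf K_w(\zeta_v,\zeta_w),$$
where $v$ denotes the parent of $w$. Summing over descendants proves the first claim. It also gives the following fact.

**(a)** Given the readings and all hidden values outside the subtree rooted at $w$, the law of $\zeta_w$ is proportional to $\mathbf K_w(\zeta_v,\cdot)f_w$.

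Fix a round number and a level $l$. Let $E$ be the event that this round is played at a node $v$ of level $l$, and let $w$ be the child it creates.

**(b)** For $i=1,2$, and for $(\varphi,\zeta')$ equal to any of $(f_w,\zeta_w)$, $(\mathbf K_wf_w,\zeta_v)$ and $(\varphi_w,\zeta_v)$,
$$\mathbb E\Big[\mathbf 1_E\frac{\varphi(\zeta'^{(i)})}{\varphi(\zeta')}\Big]=\mathbb P(E).$$

To prove (b), modify the game by using $\zeta'^{(i)}$ in place of $\zeta'$ when generating, respectively, the children of $w$ with their readings, the value $\zeta_w$, or the reading $y_w$. Sum out the hidden values downstream of the modification. The displayed ratio is then the likelihood ratio of the modified game to the original one. The event $E$ is decided before the modification takes effect, so it has the same probability in both games. The same argument applies to $(f,\zeta)$ at the root, with $E$ the sure event.

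Let $D\varphi(z)=\sum_i\log\{\varphi(z)/\varphi(z^{(i)})\}$. Then
$$\frac{G\varphi(z)}{\varphi(z)}=D\varphi(z)+\sum_i\Big\{\frac{\varphi(z^{(i)})}{\varphi(z)}-1\Big\}.$$
By (b), we may interchange $G\varphi/\varphi$ and $D\varphi$ in expectation for the listed pairs. Since $D$ is additive over products,
$$S_l:=\mathbb E\sum_{v\text{ at level }l}\frac{Gf_v}{f_v}(\zeta_v)=\mathbb E\sum_{w\text{ at level }l+1}\Big\{\frac{G\varphi_w}{\varphi_w}+\frac{G(\mathbf K_wf_w)}{\mathbf K_wf_w}\Big\}(\zeta_v).$$
The bound $\psi(a,b)\le(a-b)^2/b$ shows that the first term in braces is at most $5\gamma_l^2$. By Lemma C.1, the second is at most
$$\rho^2(1+C_0\alpha^2)\frac{\mathbf K_w(Gf_w)}{\mathbf K_wf_w}(\zeta_v).$$
By (a), this last ratio is a conditional expectation of $(Gf_w/f_w)(\zeta_w)$. If $T_l$ counts the rounds played at level $l$, we obtain
$$S_l\le5\gamma_l^2\,\mathbb ET_l+\rho^2(1+C_0\alpha^2)S_{l+1},\qquad S_{2L}=0.$$
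Iterating proves the claim, since $\rho^{2l}\gamma_l^2\le\rho^{4L}$ and $(1+C_0\alpha^2)^{2L}\le e^{2C_0}$. ∎

### C.3 The hard models

Assume $2L\le n$. Starting from time $0$, form $J=\lfloor(n+1)/(2L+1)\rfloor$ consecutive blocks, each with levels $l=0,\dots,2L$. Then $J\ge n/(6L)$.

For a large integer $U$, the state at each time is
$$x=(s,y,a,u)\in\{-1,1\}\times\{-1,1\}\times\Omega\times\{1,\dots,U\}.$$
We call $u$ its *label*. The reference measures and $\chi$ are uniform.

Fix $\delta\in(0,1/2]$ and draw independent uniform signs $\theta_1,\dots,\theta_J$. Given these, draw independent *masks* $\sigma_k(u)\in\Omega$ for all times $k$ in the blocks and all labels $u$. They assign a hidden value $z(x)$ to each state at time $k$.

- At level $0$ of block $j$, the mask has law $\pi_{\theta_j}(z)=(1+\theta_j\delta z_1)/4$, and $z(x)=\sigma_k(u)$.
- At all other levels, the mask is uniform, and $z(x)=a\odot\sigma_k(u)$.

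At a time $k$ of level $l<2L$, set
$$q_k(x,x')=4\,\mathbf K_{s\alpha_l}\big(z(x),z(x')\big)\,\{1+\gamma_lz_2(x)y'\}.$$
At all other times, set $q_k\equiv1$. For any masks, $s'$, $y'$, $z(x')$ and $u'$ are independent and uniform under the reference measure at positive levels. So $q_k$ is a transition density.

Let $g_k(x)=1+\rho y$ at levels $L+1,\dots,2L$, and $g_k\equiv1$ elsewhere. Let $\tilde h_k(x,x')=s$ at levels $0,\dots,L-1$, and $\tilde h_k\equiv0$ elsewhere. Assumption 1 holds for every realization of the masks, and only $(q_k)$ depends on them.

**Lemma C.3.** *There is a deterministic $\Gamma\ge c\rho^{2L}L^{3/2}$ such that, as $U\to\infty$,*
$$\mathbb E\Big(\phi_{0:n}h_n-\delta\Gamma\sum_{j=1}^J\theta_j\Big)^2\to0.$$

*Proof.* Fix the masks. The blocks are independent under $\phi_{0:n}$. In one block, index the variables by level and put
$$H=\sum_{l<L}s_l,\qquad V=\prod_{l=L+1}^{2L}(1+\rho y_l).$$
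The block contributes $\mathrm E[HV]/\mathrm E[V]$, where $\mathrm E$ refers to the unweighted chain.

The $s_l$ are independent uniform signs. If $\nu$ is the average of the level-zero masks, then
$$\mathrm E[z_L\mid s_0,\dots,s_{L-1}]=\rho^LR_{\alpha H}\nu.$$
From level $L$ onward, the second hidden coordinate is multiplied at each step by an independent sign of mean $\rho$. Hence
$$\mathrm E[V\mid z_L,H]=\mathrm E\Big[\prod_{l=L}^{2L-1}(1+\rho\gamma_lz_{l,2})\,\Big|\,z_L\Big]=p_0+p_1z_{L,2},$$
where $p_0,p_1$ depend only on $\rho$ and $L$. Every term in the expansion of the product makes a nonnegative contribution to $p_0$ or $p_1$. Therefore
$$1\le p_0\le\prod_l(1+\rho\gamma_l)\le2,\qquad p_1\ge\sum_{l=L}^{2L-1}\rho\gamma_l\rho^{l-L}=L\rho^{L+1}.$$

The contribution of the block is thus a bounded continuous function of $\nu$. By the law of large numbers, $\nu$ tends in probability to $(\theta_j\delta,0)$. At this value, $\mathrm E[V]=p_0$ by the symmetry of $H$, and the contribution equals $\theta_j\delta\Gamma$ with
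$$\Gamma=\frac{p_1}{p_0}\rho^L\,\mathrm E[H\sin(\alpha H)]=\frac{p_1}{p_0}\rho^LL\sin\alpha\,\cos^{L-1}\alpha.$$
Finally, $\sin\alpha\ge\alpha/2$ and $\cos^{L-1}\alpha\ge1-L\alpha^2/2\ge1/2$. ∎

### C.4 Completion of the proof

Take any algorithm with budget $(N,B)$. We bound its worst-case risk from below by its average risk over the models of Section C.3.

*Step 1: reductions.* We may assume that the output lies in $[-n,n]$. Stop the algorithm and output $0$ if it attempts more than $T$ calls. By Markov's inequality, this adds at most $n^3(N+B)/T$ to its risk. We will let $U\to\infty$ and then $T\to\infty$.

A *node* is a pair (time, label) that has appeared in a query or an answer. There are at most $2T$ nodes. In the *ideal game*, $\mathsf{Sim}$ draws its output label uniformly among the labels that have not yet appeared at that time, and is otherwise unchanged.

The real and ideal games can be coupled to agree with probability at least $1-2T^2/U$. Their risks therefore differ by $o(1)$ as $U\to\infty$. For large $U$, the expected numbers of calls to $\mathsf{Sim}$ and $\mathsf{Den}$ in the ideal game are at most $2nN$ and $n(B+1)$. We work in the ideal game from now on.

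*Step 2: the forest.* Calls at times where we set $q_k\equiv1$ carry no information. For a node $v$ in a block, let $\zeta_v$ be the hidden value of the state in which it first appeared. Any state with the same time and label has hidden value $e\odot\zeta_v$, for a vector $e$ known to the algorithm.

A call to $\mathsf{Sim}$ within a block creates a child of the queried node. The child's mask is fresh and uniform. So the components $(s',a',u')$ of the answer carry no information about any hidden value, and the component $y'$ is a reading as in Section C.2.

Each node of level $0$ is the root of a tree. We give the algorithm the following additional information, which cannot increase its Bayes risk.

- We disclose the hidden values of all nodes that belong to no such tree. Their conditional laws do not involve $\theta$.
- When a call to $\mathsf{Den}$ involves a node of a tree, we *open* that tree. We then disclose all its present and future hidden values.

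The answer to $\mathsf{Den}$ is a function of its arguments and the disclosed values. Each such call opens at most two trees.

Index the roots by $r$, in order of appearance, and let $j(r)$ be the block of root $r$. Let $f_r$ be its likelihood function from Section C.2, based on the readings obtained before the tree is opened or the algorithm ends. Put
$$x_r=\frac{\sum_zz_1f_r(z)}{\sum_zf_r(z)},\qquad x_r^*=\begin{cases}\zeta_{r,1}&\text{if tree }r\text{ is opened},\\x_r&\text{otherwise}.\end{cases}$$
An opened tree contributes $\pi_{\theta_{j(r)}}(\zeta_r)$ to the likelihood of $\theta$, and an unopened tree contributes $\pi_{\theta_{j(r)}}f_r$. All other factors are free of $\theta$. The likelihood of the full transcript $\mathcal T$, which includes the algorithm's random seed, is thus proportional to
$$\prod_r(1+\theta_{j(r)}\delta x_r^*).\tag{C.4}$$
In particular, the $\theta_j$ are independent given $\mathcal T$.

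*Step 3: information from simulation.* Generate each tree's hidden values and readings from its own independent source of randomness. Condition on $\theta$ and on all randomness other than that of tree $r$. Up to the opening of this tree, the calls made in it form a game of Section C.2 with prior $\pi_{\theta_{j(r)}}$.

This prior lies between $1/2$ and $3/2$ times the uniform law. By (C.2), the expectation of $(Gf_r/f_r)(\zeta_r)$ given the readings satisfies
$$\frac{\pi_{\theta_{j(r)}}(Gf_r)}{\pi_{\theta_{j(r)}}f_r}\ge\frac{x_r^2}6.$$
Applying Lemma C.2 and summing over $r$ gives $\mathbb E\sum_rx_r^2\le C\rho^{4L}nN$. Adding the expected number of opened trees, we obtain
$$\mathbb E\sum_r(x_r^*)^2\le Cn(B+1+\rho^{4L}N).\tag{C.5}$$

*Step 4: information about the signs.* Let
$$\Lambda_r=\frac{1-\theta_{j(r)}\delta x_r^*}{1+\theta_{j(r)}\delta x_r^*},$$
with $\Lambda_r=1$ if no $r$th root appears. This is the likelihood ratio for reversing the bias of root $r$ alone, so $\mathbb E\Lambda_r=1$. Consequently,
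$$\mathbb E[-\log\Lambda_r]=\mathbb E[\Lambda_r-1-\log\Lambda_r]\le\mathbb E\frac{(\Lambda_r-1)^2}{\Lambda_r}\le6\delta^2\,\mathbb E(x_r^*)^2,$$
where $x_r^*=0$ for an absent root.

Let $\hat\theta_j=\mathbb E[\theta_j\mid\mathcal T]$. By (C.4),
$$-\sum_{r:\,j(r)=j}\log\Lambda_r=2\theta_j\operatorname{artanh}\hat\theta_j.$$
The right side has expectation $2\,\mathbb E[\hat\theta_j\operatorname{artanh}\hat\theta_j]\ge2\,\mathbb E\hat\theta_j^2$. With (C.5), this gives
$$\sum_{j=1}^J\mathbb E\hat\theta_j^2\le C_1\delta^2n(B+1+\rho^{4L}N),$$
where $C_1$ depends only on $\kappa$. Choose
$$\delta^2=\frac{\min\{1/4,\ 1/(12C_1)\}}{L(B+1+\rho^{4L}N)}.$$
Then $\delta\le1/2$, and the preceding sum is at most $n/(12L)\le J/2$. By conditional independence,
$$\mathbb E\operatorname{Var}\Big(\sum_j\theta_j\,\Big|\,\mathcal T\Big)=\sum_j(1-\mathbb E\hat\theta_j^2)\ge\frac J2.$$

*Step 5: choice of $L$.* Every estimator of $\delta\Gamma\sum_j\theta_j$ therefore has mean squared error at least $\delta^2\Gamma^2J/2$. Use Lemma C.3, and let $U\to\infty$ and then $T\to\infty$. We obtain
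$$\mathcal R_\kappa(n,N,B)\ge\frac{\delta^2\Gamma^2J}2\ge\frac{c\,nL}{(B+1)\rho^{-4L}+N}.$$
Now take
$$L=\min\Big\{\Big\lfloor\frac n2\Big\rfloor,\ \max\Big\{1,\Big\lfloor\frac{\log(N/(B+1))}{4\log(1/\rho)}\Big\rfloor\Big\}\Big\}.$$
Since $B+1\le2N$, we have $(B+1)\rho^{-4L}\le2\rho^{-4}N$. Also $L\ge c\min\{n,\log(2+N/(B+1))\}$. This proves Theorem 3.2. ∎
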